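# Almost Unbiased Instrumental Variables Estimation in Cluster Randomized Trials with Noncompliance

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy is randomized to villages or schools and only some people take it up, the usual target is the complier average causal effect. Kang and Keele (2018) showed that a ratio of differences in cluster totals recovers this effect even if effects vary with cluster size. Their finite-sample guarantee concerns a first-order Taylor approximation, and their consistency result requires compliance bounded away from zero. We develop an estimator whose exact expectation is known in every finite population. Its bias does not depend on the untreated outcomes, and it can be negligible even when the instrument is weak. We prove that this bias is the best possible. With outcomes in $[0,1]$ and at least $K$ compliers in clusters of size $N\ge2$, the minimax bias has order $N/K$. Under low compliance, among estimators with bounded means, it is asymptotically $(N-1)/(2K)$, which our estimator attains. The bias of the ratio can be larger by a factor of the order of the inverse compliance rate. When the instrument is strong, the two estimators have the same limiting distribution. We illustrate the bounds with the design of a smartcard trial in India.

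## 1 Introduction

Governments often test a program by offering it to randomly chosen villages, schools or clinics. In such a cluster randomized trial (CRT), the investigator controls the offer, but individuals decide whether to accept it. The natural target is then the complier average causal effect (CACE), which is estimated by instrumental variables (IV) methods (Angrist et al., 1996).

The evaluation of biometric smartcards in Andhra Pradesh is one example (Muralidharan et al., 2016). In the data analyzed by Kang and Keele (2018), 112 of 157 villages were offered the new payment system. Between 6 and 85 people were surveyed in each village, and take-up ranged from below 10% to above 90%. Villages therefore differed greatly in their numbers of compliers, and they may well have differed in their effects.

Kang and Keele proposed an estimator for such trials based on cluster totals. Their main result (Proposition 4 with Corollary 2) states that the underlying test statistic is asymptotically Normal, and that the *first-order* expectation of the estimator is the CACE whatever the cluster sizes and effects. The result does not control the actual expectation. We show that the neglected term is large when compliance is low, even if the treatment affects no one.

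In this paper, we replace the first-order guarantee with an exact one. We construct an estimator whose expectation is a nonnegative combination of the cluster-specific complier effects in every population. We bound its bias by an explicit measure of heterogeneity, and we prove matching lower bounds. These show that clustering creates a bias that no estimator can remove, and that has no counterpart in individually randomized trials. The new estimator keeps the limiting distribution of the old one, and we leave the confidence set of Kang and Keele unchanged.

We first review the setting and existing methods. We then present the estimator, study its properties and optimality, and evaluate the bounds for the smartcard design. All proofs are in the appendix.

## 2 Review of Cluster Randomization with Noncompliance

### 2.1 Notation

There are $J$ clusters, and cluster $j$ contains $n_j\le N$ units. Let $Z_j$ indicate assignment to treatment. There are $m_1$ treated clusters and $m_0=J-m_1$ controls.

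Unit $i$ of cluster $j$ has treatment receipt $D_{ji}^{(z)}\in\{0,1\}$ under assignment $z$, and outcome $Y_{ji}^{(d)}$ under receipt $d$. These quantities form the fixed population $\mathcal F$. Let $D_j(z)$ and $Y_j(z)$ be the cluster totals of receipts and outcomes under assignment $z$. The observed totals are $D_j=D_j(Z_j)$ and $Y_j=Y_j(Z_j)$.

The *record* of a cluster is the list of its units' observed receipts and outcomes. An estimator is any real function of the assignments and records. Expectations are over the assignment unless stated otherwise.

For a list $x$ of $n$ numbers and $0\le r\le n$, define the elementary symmetric mean
$$
e_r(x)=\binom nr^{-1}\sum_{|S|=r}\ \prod_{l\in S}x_l,\qquad e_0(x)=1 .
$$

### 2.2 Assumptions

We use the assumptions of Kang and Keele (2018), including the absence of interference.

**Assumption 1 (Cluster Randomization).** All $\binom J{m_1}$ assignments are equally likely.

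**Assumption 2 (Non-Zero Compliance).** At least one unit is a complier, meaning that $D_{ji}^{(1)}=1$ and $D_{ji}^{(0)}=0$.

**Assumption 3 (Monotonicity).** $D_{ji}^{(0)}\le D_{ji}^{(1)}$ for every unit.

**Assumption 4 (Exclusion Restriction).** Assignment affects a unit's outcome only through that unit's receipt of treatment.

Noncompliance is *one-sided* if $D_{ji}^{(0)}=0$ for all units, as it was in the smartcard trial.

### 2.3 The Complier Average Causal Effect

Cluster $j$ has $c_j=D_j(1)-D_j(0)$ compliers. Their total effect is $\delta_j=Y_j(1)-Y_j(0)$, and their average effect is $\tau_j=\delta_j/c_j$. If $c_j=0$, then $\delta_j=0$ and we set $\tau_j=0$. With $n_{\rm CO}=\sum_jc_j$, the CACE is
$$
\tau=\sum_{j=1}^Jw_j\tau_j,\qquad w_j=c_j/n_{\rm CO}.
$$

Write $\bar c=n_{\rm CO}/J$, $c_{\max}=\max_jc_j$ and $\pi=\bar c/N$. If all clusters have size $N$, then $\pi$ is the compliance rate. Let $\sigma_c$ and $\sigma_\tau$ be the standard deviations of $c_j$ and $\tau_j$ under the weights $w_j$. We always have $\sigma_c\le(N-1)/2$. If outcomes lie in $[0,1]$, then $\sigma_\tau\le1$.

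## 3 Review of Existing Methods

### 3.1 The Ratio of Cluster Totals

Let $T_Y$ and $T_D$ be the treated-minus-control differences in the means of $Y_j$ and $D_j$, and let $T(t)=T_Y-tT_D$. Let $S^2(t)$ be Neyman's variance estimator for $T(t)$, that is, the sum over the two arms of the sample variance of $Y_j-tD_j$ divided by the arm size. Define $S_D^2$ from $D_j$ in the same way.

Kang and Keele (2018) use the confidence set $\{t:|T(t)|\le z_{1-\alpha/2}S(t)\}$ and the "almost exact" estimator
$$
\hat\tau_{\rm AE}=T_Y/T_D .
$$
We set $\hat\tau_{\rm AE}=0$ if $T_D=0$. Its first-order expectation is $E(T_Y)/E(T_D)=\tau$.

Later work has concentrated on limit theory and coverage. Su and Ding (2021) study covariate adjustment in CRTs. Schochet (2024) and Zhao et al. (2026) study IV estimators with clustered data, and Aronow et al. (2024) give confidence sets that are robust to weak instruments. For the average treatment effect, there are now nonasymptotic intervals (Sandoval et al., 2026; Freidling, 2026) and a sharp theory of minimax risk (Sudijono et al., 2026). That estimand has an exactly unbiased estimator in a CRT (Middleton and Aronow, 2015), because its denominator is known.

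### 3.2 Bias Reduction

Expansions of IV bias go back to Nagar (1959). The closest result to ours is due to Andrews and Armstrong (2017). They construct an exactly unbiased estimator when the sign of the first stage is known and the reduced-form estimates are Normal with known covariance. Monotonicity supplies the sign in our setting. However, randomization distributions are not Normal, and their covariance is not identified (Aronow et al., 2014).

We borrow three further ideas:

- A reciprocal mean can be estimated through a geometric series (Moka et al., 2019).
- Polynomial approximations can be estimated without bias, and pairs of priors give lower bounds (Lepski et al., 1999).
- Leaving out a unit's own data preserves unbiasedness under randomization (Wu and Gagnon-Bartsch, 2018).

To our knowledge, neither an exact bias guarantee nor a minimax bias bound has been available for the CACE in a CRT.

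## 4 Properties of the Ratio Estimator

Proposition 1 gives the term that a first-order analysis omits. It is the familiar second-order expansion, stated for our setting.

**Proposition 1.** *Suppose Assumptions 1–4 hold, outcomes lie in $[0,1]$, $N$ is fixed, $m_1/J\to p\in(0,1)$ and $J\pi^2/\log J\to\infty$. Then*
$$
E(\hat\tau_{\rm AE})-\tau=-\frac{{\rm Cov}\{T(\tau),T_D\}}{\bar c^{\,2}}+O\{(J\pi^2)^{-3/2}\}.
$$

As an example, take a balanced trial with clusters of size $N$. Half of the clusters consist of always-takers, a fraction $\pi\le1/2$ consist of compliers, and the rest consist of never-takers. Always-takers have outcome 1 and everyone else has outcome 0, whether treated or not. The covariance above equals $N^2(1-\pi)/(J-1)$, so
$$
E(\hat\tau_{\rm AE})-\tau\sim-\frac{1-\pi}{J\pi^2}. \tag{1}
$$
No unit in this population responds to treatment. The bias comes from the association between take-up and untreated outcomes, which is the confounding that the instrument was meant to remove.

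## 5 An Almost Unbiased Approach

### 5.1 The Estimator

Fix an integer $k$ with $2\le k\le\min(m_1,m_0)$. We start from the identity
$$
k\int_0^{1/N}(1-s\bar c)^{k-1}\,ds=\frac{1-(1-\pi)^k}{\bar c},
$$
whose right side is close to $1/\bar c$. We replace the power in the integrand by a product of factors $1-sc_l$ over distinct clusters. Such a product can be estimated without bias, because
$$
1-sc_l=\{1-sD_l(1)\}+sD_l(0),
$$
and each of the two terms is observed in one arm.

Formally, for $0\le s\le1/N$, let $x(s)=(1-sD_l:Z_l=1)$ and $y(s)=(sD_l:Z_l=0)$. Define
$$
\hat G_r(s)=\sum_{b=0}^r\binom rb\,e_{r-b}\{x(s)\}\,e_b\{y(s)\}.
$$
Let $\hat G_r^{-j}$ be the same quantity computed without cluster $j$. Our estimator is
$$
\hat\tau_k=\frac1{m_1}\sum_jZ_j\hat\lambda_jY_j-\frac1{m_0}\sum_j(1-Z_j)\hat\lambda_jY_j,
\qquad
\hat\lambda_j=k\int_0^{1/N}\hat G_{k-1}^{-j}(s)\,ds. \tag{2}
$$

Thus we replace the factor $1/T_D$ in $\hat\tau_{\rm AE}$ by a nonnegative weight for each cluster. The estimator is defined for every data set. It can be computed exactly in polynomial time, since the integrand is a polynomial and the $e_r$ satisfy a two-term recursion.

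If noncompliance is one-sided by design, we keep only the term $b=0$. Any $2\le k\le m_1$ is then allowed, and Propositions 2 and 3 hold with the same proofs. Writing $\bar Y_0$ for the mean of the control totals, the choice $k=m_1$ gives
$$
\hat\tau_{m_1}=\sum_{j:Z_j=1}(Y_j-\bar Y_0)\int_0^{1/N}\prod_{l\ne j:\,Z_l=1}(1-sD_l)\,ds. \tag{3}
$$

### 5.2 Fixed Population

Proposition 2 is our main result. It gives the exact expectation, with no condition on the outcomes or on the strength of the instrument.

**Proposition 2.** *If Assumptions 1–4 hold, then*
$$
E(\hat\tau_k)=\sum_{j=1}^J\omega_j\tau_j,\qquad
\omega_j=\frac{kc_j}{J}\int_0^{1/N}e_{k-1}(1-sc_l:l\ne j)\,ds\ \ge0 .
$$
*The weights sum to $1-\rho$, where $\rho=e_k(1-c_1/N,\ldots,1-c_J/N)$ satisfies $0\le\rho\le(1-\pi)^k$. If $n_{\rm CO}>2c_{\max}$, then*
$$
|E(\hat\tau_k)-\tau|\le\frac{n_{\rm CO}}{(n_{\rm CO}-2c_{\max})^2}\,\sigma_c\sigma_\tau+\rho|\tau|. \tag{4}
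$$

The expectation depends only on the numbers of compliers and their effects. In the example of Section 4, the bias is exactly zero.

The first term in (4) is roughly $\sigma_c\sigma_\tau/n_{\rm CO}$. If $k$ is proportional to $J$, the second term is exponentially small in $n_{\rm CO}/N$. For bounded effects, the bias therefore vanishes whenever $J\pi\to\infty$. This includes the weak-instrument range $\pi\asymp J^{-1/2}$, and much lower compliance as well.

Corollary 1 lists settings in which only the exponentially small term remains.

**Corollary 1.** *Suppose Assumptions 1, 3 and 4 hold.*

1. *If Assumption 2 holds and either $\sigma_c=0$ or $\sigma_\tau=0$, then $E(\hat\tau_k)=(1-\rho)\tau$.*
2. *If clusters are drawn independently from a distribution with integrable outcomes and $E(c_1)>0$, then the expectation over sampling and assignment is*
$$
E(\hat\tau_k)=\big[1-\{1-E(c_1)/N\}^k\big]\,\frac{E(\delta_1)}{E(c_1)} .
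$$

The first case includes every individually randomized trial. There $N=1$, and the estimator is exactly unbiased if $n_{\rm CO}>J-k$. The second case is a distribution-free counterpart of the result of Andrews and Armstrong (2017). At the cost of an exponentially small bias, it needs neither Normality nor a known covariance.

Next, Proposition 3 compares the two estimators in any given data set.

**Proposition 3.** *Let $\underline T=T_D-2N/\min(m_1,m_0)$. Whenever $\underline T>0$,*
$$
|\hat\tau_k-\hat\tau_{\rm AE}|\le\frac{S(\hat\tau_{\rm AE})\,S_D}{\underline T^2}+|\hat\tau_{\rm AE}|\,(1-T_D/N)^k. \tag{5}
$$

The first term is approximately the usual standard error, $S(\hat\tau_{\rm AE})/T_D$, divided by the first-stage $t$-statistic, $T_D/S_D$. The correction is thus a small fraction of a standard error when the instrument is strong.

### 5.3 Growing Population

Proposition 4 shows that the reduction in bias has no first-order cost. Both $N$ and $\pi$ may change with $J$, and $\pi$ may tend to zero.

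**Proposition 4.** *Suppose Assumptions 1–4 hold, outcomes lie in $[0,1]$, $m_1/J\to p\in(0,1)$, $J\pi^2\to\infty$ and $k\pi/\log J\to\infty$. Then*
$$
\hat\tau_k-\tau=\frac{T(\tau)}{\bar c}+R,\qquad R=O_p\{(J\pi^2)^{-1}\}.
$$
*If also $k/(J\pi)\to0$, then $E(R^2)=O\{(J\pi^2)^{-2}\}$.*

In particular, $\hat\tau_k$ is consistent. Suppose further that $J\,{\rm Var}\{T(\tau)\}/N^2$ stays away from zero. Then no cluster dominates the variance, and Hájek's (1960) central limit theorem gives
$$
\frac{\bar c\,(\hat\tau_k-\tau)}{\sqrt{{\rm Var}\{T(\tau)\}}}\ \to\ N(0,1)
$$
in distribution, as for $\hat\tau_{\rm AE}$. The single choice $k=\lceil\sqrt{J\log J}\rceil$ meets all the conditions on $k$ whenever $J\pi^2/\log J\to\infty$.

### 5.4 Optimality

We now ask whether another estimator could improve on (4). Let $\mathcal P_K$ contain the populations that satisfy the assumptions and have $J$ clusters of size $N$, outcomes in $[0,1]$, and $n_{\rm CO}\ge K$. For an estimator $\hat\theta$, define
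$$
B_K(\hat\theta)=\sup_{\mathcal F\in\mathcal P_K}|E(\hat\theta)-\tau| .
$$
Let $B_K^0(\hat\theta)$ be the same supremum over populations in which all compliers have the same effect.

Proposition 5 holds in finite samples and for all estimators, including those that use unit-level data.

**Proposition 5.** *Let $N\ge2$, and let $\hat\theta$ be any estimator.*

1. *If $N\le K\le JN/2$, then*
$$
B_K(\hat\theta)\ge\frac{N}{40K},\qquad B_K(\hat\tau_k)\le\Big(8+\frac Jk\Big)\frac NK .
$$
*The lower bound holds even if outcomes are binary and noncompliance is one-sided.*

2. *If $1\le K\le J\lfloor N/2\rfloor$, then*
$$
B_K^0(\hat\theta)\ge\tfrac12\,3^{-\lceil K/\lfloor N/2\rfloor\rceil},\qquad B_K^0(\hat\tau_k)\le\exp\Big(-\frac kJ\cdot\frac KN\Big).
$$

Take $k=\min(m_1,m_0)$ and suppose that each arm contains a fixed fraction of the clusters. Then our estimator has the optimal order of bias under heterogeneous effects, and the optimal order of exponent under constant effects. Exact unbiasedness is impossible in both cases.

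We can also find the leading constant. Call a sequence of estimators *mean-bounded* if $|E(\hat\theta)|$ is bounded, uniformly in $J$, over populations with outcomes in $[0,1]$, including those with no compliers. Every estimator with values in $[-1,1]$ is mean-bounded. So is $\hat\tau_k$, for which $|E(\hat\tau_k)|\le1$.

**Proposition 6.** *Suppose $N\ge2$, $m_1/J\to p\in(0,1)$, $K/N\to\infty$ and $K/(JN)\to0$. Every mean-bounded sequence of estimators satisfies*
$$
B_K(\hat\theta)\ge\{1-o(1)\}\,\frac{N-1}{2K}.
$$
*If $\exp\{-kK/(JN)\}=o(N/K)$, and in particular if $k=\min(m_1,m_0)$, then*
$$
B_K(\hat\tau_k)=\{1+o(1)\}\,\frac{N-1}{2K}.
$$

With $K=\pi JN$, the minimax bias has order $1/(J\pi)$. By (1), the worst-case bias of the ratio estimator is larger by a factor of order at least $1/\pi$ in the range of Proposition 1. In that range, $k=\lceil\sqrt{J\log J}\rceil$ attains the minimax bias and the mean squared error expansion of Proposition 4 at the same time.

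Finally, we consider compliance bounded away from zero, where we can find the best bias for each distribution of the observable data. Fix $N$ and a finite set of outcome values in $[0,1]$. A cluster then has one of finitely many *types*, which specify its size and all its potential receipts and outcomes.

For a distribution $Q$ on types, let $\phi(Q)$ be the pair of distributions of the treated record and the control record. When $E_Q(c)>0$, define
$$
\tau_Q=\frac{E_Q(\delta)}{E_Q(c)},\qquad
\beta(Q)=\frac{E_Q\{c(\delta-\tau_Qc)\}}{\{E_Q(c)\}^2}.
$$
Both $E_Q(c)$ and $\tau_Q$ are determined by $\phi(Q)$. The range of $\beta$ over $\{Q:\phi(Q)=\phi\}$ is therefore an interval, whose endpoints solve linear programs. Let $\beta_0(\phi)$ be its midpoint and $\Delta(\phi)$ its half-length. Write $Q_{\mathcal F}$ for the distribution of types in $\mathcal F$.

Let $\hat\phi$ be the Euclidean projection of the observed record frequencies onto the polytope of attainable $\phi$. Let $\hat\beta$ be $\beta_0(\hat\phi)$ truncated to $[-\log J,\log J]$, with $\hat\beta=0$ if $\hat\phi$ implies no compliers. Define $\tilde\tau=\hat\tau_k-\hat\beta/J$.

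**Proposition 7.** *Suppose Assumptions 1–4 hold, $m_1/J\to p\in(0,1)$ and $k/\log J\to\infty$. For any $c_0>0$, uniformly over populations with $\bar c\ge c_0$,*
$$
J\{E(\hat\tau_k)-\tau\}=\beta(Q_{\mathcal F})+o(1),\qquad
J|E(\tilde\tau)-\tau|\le\Delta\{\phi(Q_{\mathcal F})\}+o(1).
$$
*Conversely, for every attainable $\phi$ that implies some compliers, every $\epsilon>0$ and every mean-bounded sequence of estimators,*
$$
\liminf_{J\to\infty}\ \sup_{\mathcal F:\,\|\phi(Q_{\mathcal F})-\phi\|\le\epsilon}J|E(\hat\theta)-\tau|\ge\Delta(\phi).
$$

The function $\Delta$ is continuous, so $\tilde\tau$ is locally minimax at every such $\phi$.

The form of $\beta$ explains why clustering matters. The product $c_j\delta_j$ multiplies a cluster's take-up under treatment by its outcome under control, and these are never observed together. When $N=1$, we have $c_j\delta_j=\delta_j$ and $c_j^2=c_j$, so $\beta=0$ and the obstacle disappears.

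## 6 Illustration with the Smartcard Design

We evaluate (4) for the smartcard trial, where $J=157$, $m_1=112$, $N=85$ and 6,891 people were surveyed. Noncompliance was one-sided, so we use the estimator (3). Table 1 reports the bound for three hypothetical compliance rates. It uses only $c_{\max}\le85$ and $\sigma_c\le42$, and it does not use the outcome data.

**Table 1.** Bias bounds for the smartcard design.

| Share of respondents who comply | $n_{\rm CO}$ | Coefficient of $\sigma_\tau$ | Coefficient of $\lvert\tau\rvert$ |
|---|---|---|---|
| 10% | 689 | 0.108 | $3\times10^{-3}$ |
| 25% | 1,723 | 0.031 | $2\times10^{-7}$ |
| 50% | 3,446 | 0.014 | $3\times10^{-15}$ |

*Note: Entries are upper bounds on the two coefficients in (4), rounded up.*

If half of the respondents comply, the bias is at most 1.4% of the standard deviation of the village effects, plus a negligible term. This holds however strongly take-up is related to untreated outcomes.

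## 7 Discussion

First-order unbiasedness can hide a substantial bias in a CRT with low compliance. We have given an estimator whose exact bias depends only on the compliers, is minimax, and is exponentially small when either their effects or their numbers are constant across the clusters that contain them. This is most useful when estimates are averaged over trials, since averaging reduces variance but not bias.

Small bias does not make a weak instrument informative. When $J\pi^2$ is bounded, the variance of $\hat\tau_k$ can be very large. With two-sided noncompliance, our bound on its moments also grows exponentially in $k^2/J$. We therefore suggest a moderate $k$ in that setting, and the estimate should be reported with a confidence set that is robust to weak instruments. The best trade-off between bias and variance in this range remains open, as does the extension of Proposition 7 to continuous outcomes.

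## Appendix: Proofs

### A.1 Preliminaries

Let $x$ be a list of $n$ nonnegative numbers with mean $\bar x$. Write $x_{-j}$ and $x_{-ij}$ for the list with the indicated entries deleted. The inequality of arithmetic and geometric means and Maclaurin's inequality (Hardy et al., 1952) give
$$
\Big(\prod_lx_l\Big)^{r/n}\le e_r(x)\le\bar x^{\,r}. \tag{6}
$$
Counting subsets gives
$$
\frac{\partial e_r(x)}{\partial x_j}=\frac rn\,e_{r-1}(x_{-j})\quad(1\le r\le n),\qquad
\frac1n\sum_je_r(x_{-j})=e_r(x)\quad(r<n), \tag{7}
$$
and
$$
e_r(x_{-j})-e_r(x_{-i})=\frac r{n-1}(x_i-x_j)\,e_{r-1}(x_{-ij})\quad(1\le r<n). \tag{8}
$$
For $0<a\le N$, extending the integral to $1/a$ gives
$$
k(k-1)\int_0^{1/N}s(1-sa)^{k-2}\,ds\le a^{-2}. \tag{9}
$$

For any probability weights $w$,
$$
{\rm Cov}_w(f,g)=\tfrac12\sum_{i,j}w_iw_j(f_j-f_i)(g_j-g_i). \tag{10}
$$
By the Cauchy–Schwarz inequality, if $|f_j-f_i|\le L|u_j-u_i|$ for all $i,j$, then
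$$
|{\rm Cov}_w(f,g)|\le L\,{\rm sd}_w(u)\,{\rm sd}_w(g). \tag{11}
$$

Next, suppose outcomes lie in $[0,1]$ and $m_1/J\to p\in(0,1)$. Put
$$
U=T(\tau)/\bar c,\qquad V=T_D/\bar c-1,\qquad F=J\pi^2 .
$$
Each of $U$ and $V$ is a centered sum of $m_1$ draws without replacement from numbers of size $O\{1/(J\pi)\}$. For numbers in an interval of length $L$, such a sum has moment generating function at most $\exp(t^2m_1L^2/8)$ (Hoeffding, 1963). Hence, for a constant $M$,
$$
E(e^{tU}),\ E(e^{tV})\le e^{Mt^2/F}\qquad\text{for all real }t. \tag{12}
$$
The $r$th absolute moments of $U$ and $V$ are therefore $O(F^{-r/2})$. The event $\mathcal G=\{V\ge-1/2\}$ satisfies $P(\mathcal G^c)\le e^{-F/(16M)}$.

### A.2 Proof of Proposition 1

On $\mathcal G$, we have $\hat\tau_{\rm AE}-\tau=U/(1+V)$, and so
$$
|\hat\tau_{\rm AE}-\tau-U+UV|\le2|U|V^2 .
$$
The right side has mean $O(F^{-3/2})$.

A nonzero $T_D$ is at least $1/(m_1m_0)$ in absolute value. Thus $\hat\tau_{\rm AE}$, $U$ and $V$ are bounded by a power of $J$. Since $F/\log J\to\infty$, the contribution of $\mathcal G^c$ is smaller than any power of $1/J$. The result follows because $E(U)=0$ and $E(UV)={\rm Cov}\{T(\tau),T_D\}/\bar c^{\,2}$. ∎

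### A.3 Proof of Proposition 2 and Corollary 1

Consider complete randomization on a set $I$ of clusters, with at least $r$ clusters in each arm. We first show that
$$
E\{\hat G_r(s)\}=e_r(1-sc_l:l\in I). \tag{13}
$$

Draw $r-b$ treated clusters and then $b$ control clusters, uniformly and without replacement. By symmetry, the resulting tuple $(l_1,\ldots,l_r)$ is unconditionally uniform over tuples of distinct elements of $I$. Hence
$$
E[e_{r-b}\{x(s)\}e_b\{y(s)\}]=E\Big[\prod_{t\le r-b}\{1-sD_{l_t}(1)\}\prod_{t>r-b}sD_{l_t}(0)\Big].
$$
Multiply by $\binom rb$ and sum over $b$. The tuple is exchangeable, so the sum equals $E\prod_t\{1-sD_{l_t}(1)+sD_{l_t}(0)\}$. This proves (13).

Given $Z_j$, the other clusters are completely randomized with at least $k-1$ in each arm. By (13), for both values of $Z_j$,
$$
E(\hat\lambda_j\mid Z_j)=\lambda_j:=k\int_0^{1/N}e_{k-1}(1-sc_l:l\ne j)\,ds .
$$
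It follows that
$$
E(\hat\tau_k)=\frac1J\sum_j\lambda_j\delta_j=\sum_j\omega_j\tau_j. \tag{14}
$$
This step does not use Assumption 2. The weights are nonnegative because $0\le c_l\le N$.

By (7),
$$
\frac d{ds}\,e_k(1-sc_1,\ldots,1-sc_J)=-\frac kJ\sum_jc_j\,e_{k-1}(1-sc_l:l\ne j).
$$
Integrating from $0$ to $1/N$ gives $\sum_j\omega_j=1-\rho$, and (6) gives $\rho\le(1-\pi)^k$.

Since $\omega_j=\bar c\,w_j\lambda_j$, we obtain
$$
E(\hat\tau_k)-\tau=\bar c\,{\rm Cov}_w(\lambda_j,\tau_j)-\rho\tau. \tag{15}
$$
For $i\ne j$, equation (8) gives $\lambda_j-\lambda_i=\kappa_{ij}(c_j-c_i)$, where
$$
\kappa_{ij}=\frac{k(k-1)}{J-1}\int_0^{1/N}s\,e_{k-2}(1-sc_l:l\ne i,j)\,ds. \tag{16}
$$
Let $\bar c_{ij}=(n_{\rm CO}-c_i-c_j)/(J-2)$. If $n_{\rm CO}>2c_{\max}$, then (6) and (9) give
$$
0\le\kappa_{ij}\le\frac1{(J-1)\bar c_{ij}^{\,2}},\qquad\text{and hence}\qquad
\bar c\,\kappa_{ij}\le\frac{n_{\rm CO}}{(n_{\rm CO}-2c_{\max})^2}. \tag{17}
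$$
Applying (11) to (15) proves (4).

For Corollary 1, the covariance in (15) vanishes if $\sigma_\tau=0$. It also vanishes if $\sigma_c=0$, since then $\lambda_j$ is constant over the clusters with $w_j>0$.

Under independent sampling, $\lambda_j$ is independent of $\delta_j$ and has mean $k\int_0^{1/N}\{1-sE(c_1)\}^{k-1}ds$. Taking expectations in (14) proves the second part. ∎

### A.4 Proof of Proposition 3

By (6) and the binomial theorem,
$$
0\le\hat G_r(s)\le(1-sT_D)^r. \tag{18}
$$
The same bound holds after deleting clusters, with $T_D$ recomputed.

By the second identity in (7), the mean of $\hat G_{k-1}^{-j}$ over either arm is $\hat G_{k-1}$. So the weights $\hat\lambda_j$ have the same mean in both arms. By the first identity in (7),
$$
\frac d{ds}\hat G_k(s)=-\frac k{m_1}\sum_jZ_jD_j\hat G_{k-1}^{-j}(s)+\frac k{m_0}\sum_j(1-Z_j)D_j\hat G_{k-1}^{-j}(s).
$$
Since $\hat G_k(0)=1$, formula (2) with $D_j$ in place of $Y_j$ equals $1-\hat G_k(1/N)$.

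Let $A_j=Y_j-\hat\tau_{\rm AE}D_j$. These values also have the same mean in both arms. Therefore
$$
\hat\tau_k=\hat\tau_{\rm AE}\{1-\hat G_k(1/N)\}+{\rm cov}_1(\hat\lambda,A)-{\rm cov}_0(\hat\lambda,A), \tag{19}
$$
where ${\rm cov}_z$ is the covariance within arm $z$, with divisor $m_z$. Define ${\rm sd}_z$ with the same divisor.

If $i$ and $j$ are both in arm $z$, then (8) gives
$$
|\hat G_{k-1}^{-j}(s)-\hat G_{k-1}^{-i}(s)|=\frac{k-1}{m_z-1}\,s\,|D_j-D_i|\,\hat G_{k-2}^{-ij}(s).
$$
Deleting these two clusters changes $T_D$ by at most $2N/m_z$. Hence (18) and (9) imply
$$
|\hat\lambda_j-\hat\lambda_i|\le\frac{|D_j-D_i|}{(m_z-1)\underline T^2}.
$$
By (11) and the Cauchy–Schwarz inequality,
$$
\sum_{z=0}^1|{\rm cov}_z(\hat\lambda,A)|\le\frac1{\underline T^2}\sum_{z=0}^1\frac{{\rm sd}_z(A)\,{\rm sd}_z(D)}{m_z-1}\le\frac{S(\hat\tau_{\rm AE})S_D}{\underline T^2}.
$$
Combining this with (18) and (19) proves (5). ∎

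### A.5 Proof of Proposition 4

Since $J\pi\to\infty$, we have $\underline T\ge\bar c/4$ on $\mathcal G$ for large $J$. On that event, $|\hat\tau_{\rm AE}|\le1+2|U|$ and
$$
(1-T_D/N)^k\le e^{-k\pi/2}\le1/J\le1/F .
$$
Also $S_D=O(N/\sqrt J)$ and $S(t)=O\{(1+|t|)N/\sqrt J\}$, with deterministic constants.

Proposition 3 and the identity $\hat\tau_{\rm AE}-\tau=U/(1+V)$ now give, on $\mathcal G$,
$$
|R|\le M'(1+|U|)/F+2|UV|
$$
for a constant $M'$. By (12), $E(R^2;\mathcal G)=O(F^{-2})$. Since $P(\mathcal G)\to1$, the first claim follows.

For the second claim, the conditions on $k$ imply $F/\log J\to\infty$ and $k^2/J=o(F)$. Deleting one cluster from arm $z$ changes $T_D$ by at most $N/m_z\le N/k$. So (18) gives
$$
\hat\lambda_j\le\frac{3k}N\max(1,e^{-kT_D/N}),\qquad
|\hat\tau_k|\le6k\max(1,e^{-kT_D/N}).
$$
Since $T_D/N=\pi(1+V)$, equation (12) yields $E(R^4)=O\{k^4\exp(16Mk^2/J)\}$. Hence
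$$
E(R^2;\mathcal G^c)\le\{E(R^4)P(\mathcal G^c)\}^{1/2},
$$
which is smaller than any power of $1/J$. ∎

### A.6 Proof of Proposition 5

We use the following fact here and below. Suppose two priors on populations give the same distribution of the data, and let $b(\mathcal F)=E(\hat\theta)-\tau$. Denoting the prior means by $E_1$ and $E_2$, we have
$$
|E_1(\tau)-E_2(\tau)|=|E_1(b)-E_2(b)|. \tag{20}
$$

*Part 1, lower bound.* Let $a=\lceil N/2\rceil$, $d=N-a$ and $L=\lceil K/a\rceil\le J$. All clusters after the first $L$ consist of never-takers with outcome 0. Each of the first $L$ clusters is described by $(X_j,W_j)\in\{0,1\}^2$:

- Its first $a$ units are compliers with untreated outcome $W_j$.
- Its other $d$ units are compliers if $X_j=1$, and never-takers otherwise.
- All remaining potential outcomes are 0.

Every such population belongs to $\mathcal P_K$. The treated record depends only on $X_j$, and the control record depends only on $W_j$.

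Let the $X_j$ be independent fair coins. Set $W_j=X_j$ under the first prior and $W_j=1-X_j$ under the second. The data have the same distribution under both.

Put $H=\sum_jX_j-L/2$ and $C=L(N+a)/2$. Then $n_{\rm CO}=C+dH$ and $\tau=-a\sum_jW_j/n_{\rm CO}$. By the symmetry of $H$,
$$
E_1(\tau)-E_2(\tau)=E\Big(\frac{-2aH}{C+dH}\Big)=E\Big(\frac{2adH^2}{C^2-d^2H^2}\Big)\ge\frac{2ad}{L(N+a)^2}.
$$
For $N\ge2$, we have $ad/(N+a)^2\ge2/25$. Also $L\le3K/N$. So (20) gives $B_K(\hat\theta)\ge2N/(75K)\ge N/(40K)$.

*Part 1, upper bound.* If $K\ge4N$, the first term of (4) is at most $2N/K$. The second is at most $e^{-kK/(JN)}\le JN/(kK)$. If $K<4N$, the bias is at most $2\le8N/K$.

*Part 2.* The upper bound follows from Corollary 1. For the lower bound, let $a=\lfloor N/2\rfloor$ and $L=\lceil K/a\rceil\le J$. In each of the first $L$ clusters, form two blocks of $a$ units. All other units are never-takers with outcome 0.

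Fix $t\in\{0,1\}$. Give the first block untreated and treated outcomes $(1-t,1)$, and give the second block $(0,t)$. For $0\le u\le v\le2$, let $[u,v]$ be the cluster type whose first $u$ blocks are always-takers, whose next $v-u$ blocks are compliers, and whose remaining blocks are never-takers.

For fixed $t$, the control record depends only on $u$, and the treated record depends only on $v$. Thus, as a function $f$ of one cluster's type, $E(\hat\theta)$ satisfies
$$
f([1,1])=f([0,1])+f([1,2])-f([0,2]).
$$

Let $\theta_0$ be the expectation when all $L$ clusters have type $[1,1]$. The data in that case do not depend on $t$, so neither does $\theta_0$.

Applying the identity in each cluster writes $\theta_0$ as a signed sum of $3^L$ expectations, with signs that sum to one. Each corresponds to a population with at least $K$ compliers, all with effect $t$. Hence $|\theta_0-t|\le3^LB_K^0(\hat\theta)$ for both $t=0$ and $t=1$, which proves the bound. ∎

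### A.7 Proof of Proposition 6

The upper bound follows from (4), $\sigma_c\le(N-1)/2$ and $\sigma_\tau\le1$. For the lower bound, set $\tau=0$ in populations with no compliers.

*Step 1: the prior mean of $\tau$.* Draw the cluster types independently from a distribution $Q$ with outcomes in $[0,1]$. Let $\mu=JE_Q(c)$, and suppose $\nu=N/\mu\le1$. We claim that
$$
\big|E_Q(\tau)-\tau_Q+\beta(Q)/J\big|\le12\nu^{3/2}. \tag{21}
$$

Put $\tilde U=\sum_j(\delta_j-\tau_Qc_j)/\mu$ and $\tilde V=n_{\rm CO}/\mu-1$. Then $\tilde U=(1+\tilde V)(\tau-\tau_Q)$, including when $n_{\rm CO}=0$. Therefore
$$
\tau-\tau_Q=\tilde U-\tilde U\tilde V+\tilde V^2(\tau-\tau_Q).
$$
We have $E(\tilde U)=0$ and $E(\tilde U\tilde V)=\beta(Q)/J$.

Because $|\delta_j|\le c_j\le N$, independence gives
$$
E(\tilde U^2)\le4\nu,\qquad E(\tilde V^2)\le\nu,\qquad E(\tilde V^4)\le3\nu^2+\nu^3\le4\nu^2 .
$$
Splitting according to whether $\tilde V\ge-1/2$, and using Chebyshev's inequality,
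$$
E(\tau-\tau_Q)^2\le4E(\tilde U^2)+4P(\tilde V<-1/2)\le32\nu .
$$
The Cauchy–Schwarz inequality now proves (21).

*Step 2: two indistinguishable priors.* Let $g=\lceil2K/J\rceil$ and $\ell=\lfloor N/g\rfloor$. If $g=1$, then $g(\ell-1)=N-1$. Otherwise $g\le4K/J=o(N)$. In either case,
$$
g(\ell-1)\ge\{1-o(1)\}(N-1). \tag{22}
$$

For $0\le u\le v\le\ell$, let $[u,v]^\pm$ be the type whose first $ug$ units are always-takers, whose next $(v-u)g$ units are compliers, and whose other units are never-takers. All units have untreated and treated outcomes $(0,1)$ for the sign $+$, and $(1,0)$ for the sign $-$. For each sign, define two distributions:

- $Q_{\rm spread}^\pm$ is uniform on $[0,1]^\pm,[1,2]^\pm,\ldots,[\ell-1,\ell]^\pm$.
- $Q_{\rm lumped}^\pm$ is uniform on $[0,\ell]^\pm,[1,1]^\pm,\ldots,[\ell-1,\ell-1]^\pm$.

Under both, $u$ is uniform on $\{0,\ldots,\ell-1\}$ and $v$ is uniform on $\{1,\ldots,\ell\}$. They therefore give the same distribution of records in each arm. Both have $E(c)=g$, while $E(c^2)$ equals $g^2$ for the first and $g^2\ell$ for the second.

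Fix $\epsilon\in(0,1)$, and let $\mu=(1+\epsilon)K$ and $q=\mu/(Jg)\le1$. Let $Q_0$ be a point mass at a cluster of never-takers. Define
$$
Q_1=\tfrac q2\big(Q_{\rm lumped}^++Q_{\rm spread}^-\big)+(1-q)Q_0,\qquad
Q_2=\tfrac q2\big(Q_{\rm spread}^++Q_{\rm lumped}^-\big)+(1-q)Q_0 .
$$
Independent draws from $Q_1$ and from $Q_2$ give the same distribution of the data. Moreover, $\tau_{Q_1}=\tau_{Q_2}=0$ and
$$
\frac{\beta(Q_1)}J=-\frac{\beta(Q_2)}J=\frac{g(\ell-1)}{2\mu}.
$$

*Step 3: conclusion.* Under either prior, the multiplicative Chernoff bound gives
$$
P(n_{\rm CO}<K)\le\exp\Big\{-\frac{\epsilon^2K}{2(1+\epsilon)N}\Big\}=o(N/K).
$$
A mean-bounded estimator has bounded bias on this event. By (20) and (21),
$$
2B_K(\hat\theta)\ge\frac{g(\ell-1)}{(1+\epsilon)K}-o(N/K).
$$
Apply (22), note that $N\le2(N-1)$, and let $\epsilon\downarrow0$. ∎

### A.8 Proof of Proposition 7

We first show that $J\bar c^{\,2}\kappa_{ij}\to1$, uniformly in $i$, $j$ and populations with $\bar c\ge c_0$. Since $\bar c_{ij}=\bar c+O(1/J)$, the upper limit follows from (17).

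For the lower limit, fix $u_0>0$ and substitute $s=u/k$ in (16). For $u\le u_0$ and large $k$, we have $\log(1-sc_l)\ge-sc_l-s^2N^2$. The first inequality in (6) then gives
$$
e_{k-2}(1-sc_l:l\ne i,j)\ge\exp(-u\bar c_{ij}-u_0^2N^2/k).
$$
Thus
$$
(J-1)\kappa_{ij}\ge\{1-o(1)\}\int_0^{u_0}ue^{-u\bar c_{ij}}\,du .
$$
Letting $u_0\to\infty$ proves the claim.

We also have $J\rho\le Je^{-kc_0/N}\to0$. By (10) and (15),
$$
J\{E(\hat\tau_k)-\tau\}={\rm Cov}_w(c_j,\tau_j)/\bar c+o(1)=\beta(Q_{\mathcal F})+o(1).
$$

Next, Hoffman's (1952) bound states that, for a feasible linear system with a fixed matrix, the distance from a point to the solution set is at most a constant times its violation of the constraints. The set $\{Q:\phi(Q)=\phi\}$ is therefore Lipschitz in attainable $\phi$, in the Hausdorff distance. Hence $\beta_0$ and $\Delta$ are bounded and uniformly continuous on the region where $E(c)\ge c_0/2$.

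By Chebyshev's inequality, the observed frequencies lie within any fixed distance of $\phi(Q_{\mathcal F})$, except with probability $O(1/J)$. Projection does not increase this distance. Since $|\hat\beta|\le\log J$, it follows that
$$
E(\hat\beta)=\beta_0\{\phi(Q_{\mathcal F})\}+o(1)
$$
uniformly. The bound for $\tilde\tau$ now follows from the definition of $\Delta$.

For the converse, choose $Q_1$ and $Q_2$ with $\phi(Q_1)=\phi(Q_2)=\phi$ that attain the two endpoints of the range of $\beta$. Independent draws from them give the same distribution of the data, and $\tau_{Q_1}=\tau_{Q_2}$. By (21),
$$
|E_1(\tau)-E_2(\tau)|=2\Delta(\phi)/J+O(J^{-3/2}).
$$
Under either prior, the population has compliers and lies in the stated neighborhood, except with exponentially small probability. The bias of a mean-bounded estimator is bounded on the exceptional event. Equation (20) completes the proof. ∎

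## References

Andrews, I. and Armstrong, T. B. (2017), "Unbiased instrumental variables estimation under known first-stage sign," *Quantitative Economics*, 8, 479–503.

Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996), "Identification of causal effects using instrumental variables," *Journal of the American Statistical Association*, 91, 444–455.

Aronow, P. M., Chang, H., and Lopatto, P. (2024), "Randomization-based confidence sets for the local average treatment effect," arXiv:2404.18786.

Aronow, P. M., Green, D. P., and Lee, D. K. K. (2014), "Sharp bounds on the variance in randomized experiments," *Annals of Statistics*, 42, 850–871.

Freidling, T. (2026), "Randomization inference with concentration inequalities," arXiv:2609.18586.

Hájek, J. (1960), "Limiting distributions in simple random sampling from a finite population," *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5, 361–374.

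Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952), *Inequalities*, 2nd ed., Cambridge University Press.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Hoffman, A. J. (1952), "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, 49, 263–265.

Kang, H. and Keele, L. (2018), "Estimation methods for cluster randomized trials with noncompliance: A study of a biometric smartcard payment system in India," arXiv:1805.03744.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113, 221–253.

Middleton, J. A. and Aronow, P. M. (2015), "Unbiased estimation of the average treatment effect in cluster-randomized experiments," *Statistics, Politics and Policy*, 6, 39–75.

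Moka, S. B., Kroese, D. P., and Juneja, S. (2019), "Unbiased estimation of the reciprocal mean for non-negative random variables," *Proceedings of the Winter Simulation Conference*.

Muralidharan, K., Niehaus, P., and Sukhtankar, S. (2016), "Building state capacity: Evidence from biometric smartcards in India," *American Economic Review*, 106, 2895–2929.

Nagar, A. L. (1959), "The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations," *Econometrica*, 27, 575–595.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I., and Waudby-Smith, I. (2026), "On nonasymptotic confidence intervals for treatment effects in randomized experiments," arXiv:2601.11744.

Schochet, P. Z. (2024), "Design-based estimation and central limit theorems for local average treatment effects for RCTs," arXiv:2401.07401.

Su, F. and Ding, P. (2021), "Model-assisted analyses of cluster-randomized experiments," *Journal of the Royal Statistical Society, Series B*, 83, 994–1015.

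Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026), "Sharp minimax theory for randomized experiments," arXiv:2608.13822.

Wu, E. and Gagnon-Bartsch, J. A. (2018), "The LOOP estimator: Adjusting for covariates in randomized experiments," *Evaluation Review*, 42, 458–488.

Zhao, A., Ding, P., and Li, F. (2026), "Two-stage least squares with clustered data under the local average treatment effect framework," arXiv:2601.13507.
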